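# The Star Number Counts Binary Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Yang showed that, in the realizable case, distribution-free active learning has logarithmic label complexity exactly when the star number $\mathfrak s$ of the hypothesis class is finite. This article determines what such classes look like. Every class with star number $\mathfrak s$ splits into boundedly many subclasses, each contained in a product of $\lfloor \mathfrak s/2\rfloor$ threshold classes. The subclasses can be chosen so that the star number of each is *exactly twice* the number of thresholds needed to describe it. There is also a dual normal form: the instance space splits into boundedly many regions, on each of which the class consists of one-sided decision stumps on $\mathfrak s$ features. Both counts are best possible. It follows that a class which is doubling uniformly over all distributions embeds, with distortion 3, in a normed space of bounded dimension. We also show that the largest sign-rank at star number $\mathfrak s$ is $2^{\tilde\Theta(\mathfrak s)}$.

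**Keywords:** Active Learning, Star Number, Thresholds, Doubling Dimension, Sign-Rank, Chain Decompositions

## 1. Introduction

The standard illustration of active learning is the class of thresholds on a line, where binary search replaces $1/\varepsilon$ random labels by $\log(1/\varepsilon)$ chosen ones. Hanneke and Yang (2015) identified the classes that admit such a saving under every distribution: those with finite star number. They also proved that the disagreement coefficient, the reciprocal splitting index, the extended teaching dimension and the version space compression set size all have the star number as their worst-case value.

The star number is defined by a forbidden configuration, so it does not say how to build the classes that avoid one. One construction is evident. Run $k$ binary searches on disjoint parts of the instance space. Each search is pinned down by two labeled points, and the star number is $2k$. Finite unions of such classes also have finite star number. Both of Hanneke and Yang's introductory examples with finite star number, thresholds and intervals of a minimum width, arise this way. This suggests a question.

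> Up to finite unions, is the star number always just twice a number of binary searches?

We prove that it is, with equality and for every class.

### 1.1 The Prior Literature on the Structure of the Star Number

Later work has mainly related the star number to other numerical parameters. Li, Kamath, Foster and Srebro (2022) and Hanneke (2024) connect it to the eluder and threshold dimensions. Hanneke (2024) also characterizes a centered variant through intersection-closed classes. The preprint *Shattering, Stars, and Thresholds* (2026) bounds the size of a finite class by its star number, threshold dimension and VC dimension. Zhou, Rong and Lin (2027) study membership-query trees at bounded star number. Li et al. asked whether bounded star number permits unbounded sign-rank; see also the discussion by Blondal et al. (2026).

The closest earlier result is in graph theory. A special case of a theorem of Atminas (2022) concerns bipartite graphs containing neither a large induced matching nor the bipartite complement of one. Both sides of such a graph split into boundedly many parts, with nested neighborhoods between any two parts.

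Read as a statement about classifiers, this already gives the *qualitative* fact that a class of finite star number is a finite union of subclasses of threshold products. We claim no credit for that fact. However, the number of thresholds it supplies is the number of parts in the partition, and this must be exponential in $\mathfrak s$ in general. Our first step is a quantitative version of Atminas's theorem, and it follows his general plan of layering the graph and inducting on the forbidden matching. Our second step lowers the number of thresholds to its exact value.

That second step has a precedent for two linear orders, in work on partitioning permutations into monotone subsequences (Kézdy, Snevily and Wang, 1996). The resulting min–max identity is in the spirit of Dilworth (1950).

### 1.2 Contributions

- Every class with star number $\mathfrak s$ is a bounded union of classes described by at most $\lfloor\mathfrak s/2\rfloor$ thresholds. On each of them, the star number is exactly twice the number of thresholds.
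- The least star number obtainable by finitely subdividing a class is always even. It equals twice the least number of thresholds, and twice the least isometric $\ell_1$-dimension, obtainable in the same way.
- Subdividing the instance space instead gives decision stumps on at most $\mathfrak s$ features.
- Both counts are sharp. Exponentially many pieces can be necessary, even at VC dimension at most 4.
- Uniformly bounded doubling dimension is equivalent to uniform bi-Lipschitz embeddability in finite dimension.
- The largest sign-rank at star number $\mathfrak s$ is determined up to a logarithmic factor in the exponent.

### 1.3 Outline

Sections 2 and 3 give the definitions. Section 4 states the main results and explains the argument. Section 5 relates them to other complexity measures. The proofs are in the appendices.

## 2. Definitions

A classifier is a measurable map $h:\mathcal X\to\{-1,+1\}$, and $\mathbb C$ and $V$ denote nonempty sets of classifiers. Write $\mathrm{DIS}(V)$ for the set of points on which two members of $V$ disagree. For a probability measure $P$ on $\mathcal X$, write $d_P(h,g)=P(x:h(x)\ne g(x))$.

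**Definition 1** (Hanneke and Yang). The *star number* $\mathfrak s(V)$ is the supremum of the integers $t$ for which there are $x_1,\dots,x_t\in\mathcal X$ and $h_0,\dots,h_t\in V$ such that, for $1\le i,j\le t$,
$$h_i(x_j)\neq h_0(x_j)\iff i=j.$$
We call $h_0$ the center of the star and the other $h_i$ its leaves. We abbreviate $\mathfrak s=\mathfrak s(\mathbb C)$.

A *matrix* is a map $M:A\times B\to\{-1,+1\}$, where $A$ and $B$ may be infinite. A class is a matrix whose rows are classifiers and whose columns are points.

A matrix is *nested* if the sets $\{b:M(a,b)=+1\}$, $a\in A$, are totally ordered by inclusion. Equivalently, it has no submatrix $\begin{pmatrix}+&-\\-&+\end{pmatrix}$. This property is preserved by transposition and by negation.

For $y\in\{-1,+1\}$, a *$y$-matching* of size $t$ consists of rows $a_1,\dots,a_t$ and columns $b_1,\dots,b_t$ with $M(a_i,b_j)=y$ exactly when $i=j$. Let $\mu_y$ be the supremum of the sizes of $y$-matchings. For any class,
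$$\max\{\mu_+,\mu_-\}\le\mathfrak s+1,\qquad \mathfrak s\le\mu_++\mu_-. \tag{1}$$
For the first inequality, use $a_1$ as a center and discard $b_1$. For the second, split a star according to the labels of its center.

Finally, put
$$K_s=(s+1)^{4(s+1)},\qquad N_s=(2K_s)^{3K_s}.$$

## 3. A Second Combinatorial Complexity Measure

The following quantity counts binary searches.

**Definition 2.** The *chain number* $\kappa(V)$ is the least $k\ge0$ for which there are disjoint sets $\mathcal X_1,\dots,\mathcal X_k$ covering $\mathrm{DIS}(V)$, and a function $\xi:\mathcal X\to\{-1,+1\}$, such that for each $j$ the sets
$$S_j(h)=\{x\in\mathcal X_j:\xi(x)h(x)=+1\},\qquad h\in V,$$
are totally ordered by inclusion. If there is no such $k$, then $\kappa(V)=\infty$.

Thus, after a fixed flip of some labels, every $h\in V$ is a threshold in a fixed linear order on each $\mathcal X_j$. The labels of any finite pool can then be recovered by $k$ binary searches.

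There is a geometric counterpart. Let $\lambda(V)$ be the least $k$ such that, for every $P$, some map $T:V\to\mathbb R^k$ satisfies $\|T(h)-T(g)\|_1=d_P(h,g)$ for all $h,g\in V$.

**Proposition 3.** *Every class satisfies $\mathfrak s(V)\le2\lambda(V)\le2\kappa(V)$.*

**Examples:** Thresholds on $\mathbb R$ have $\mathfrak s=2$ and $\kappa=1$.

If both orientations of the threshold are allowed, the star number is still 2. Every pair of points is now shattered, so $\kappa=\infty$. Hence Proposition 3 has no converse unless the class is first subdivided. Here two pieces suffice.

Intervals of width at least $w$, restricted to $[0,1]$, have star number about $2/w$. Each one that meets $[0,1]$ contains a point of $w\mathbb Z\cap[-w,1+w]$, and the intervals through a fixed point have $\kappa\le2$. So the dependence on $w$ lies entirely in the number of pieces.

## 4. Main Results

**Theorem 4.** *If $1\le\mathfrak s<\infty$, then $\mathbb C$ can be partitioned into at most $N_{\mathfrak s}$ classes $V$, each satisfying*
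$$\mathfrak s(V)=2\lambda(V)=2\kappa(V).$$
*In particular, every piece has $\kappa(V)\le\lfloor\mathfrak s/2\rfloor$.*

For $\phi\in\{\mathfrak s,\lambda,\kappa\}$, define the *essential* value
$$\bar\phi(\mathbb C)=\min\Big\{\max_i\phi(V_i):\ \mathbb C=V_1\cup\dots\cup V_n,\ n<\infty\Big\}.$$
This is the value of $\phi$ faced by a learner who is given a bounded amount of advice about the target.

**Corollary 5.** *Every class satisfies $\bar{\mathfrak s}=2\bar\lambda=2\bar\kappa$. These quantities are finite if and only if $\mathfrak s<\infty$.*

One can also keep the class whole and subdivide the instance space.

**Theorem 6.** *If $1\le\mathfrak s<\infty$, then $\mathcal X$ can be partitioned into at most $N_{\mathfrak s}$ regions, on each of which $\mathbb C$ is a union of at most $\mathfrak s$ nested classes.*

A union of $\mathfrak s$ nested classes is a class of one-sided decision stumps on $\mathfrak s$ ordered features.

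**Theorem 7.**

*(a) For each $k\ge2$, there is a class of VC dimension at most 2 with $\mathfrak s=2k$ and $\bar\kappa=k$.*

*(b) For each $k\ge2$, there is a class with $\mathfrak s=2k$ for which every finite partition of $\mathcal X$ has a region requiring $2k$ nested classes.*

*(c) For each $n\ge1$, there is a class of VC dimension at most 4, with $\mathfrak s\le6n+2$, such that any cover by classes of chain number at most $k$, where $k\geq 1$, has at least $(3/2)^n/(20k)$ members.*

**Comparison to the previous best known result:** The theorem of Atminas gives $\bar\kappa\le f(\mathfrak s)$ for a function $f$ that is at least exponential. Theorem 4 replaces it by $\lfloor\mathfrak s/2\rfloor$, and Corollary 5 turns the inequality into an identity.

**Odd star numbers:** An odd star number is always an artifact of taking a finite union. For instance, every class with $\mathfrak s\le3$ is a union of boundedly many classes, each learned by a single binary search.

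**The role of the VC dimension:** By Theorem 7(a), the number of thresholds cannot be bounded in terms of the VC dimension $d$. By Theorem 7(c), the number of pieces cannot be bounded by $\mathfrak s^{O(d)}$. This contrasts with the doubling constant, which Hanneke and Yang bound by $\mathfrak s^{O(d)}$.

**The remaining gap:** The number of thresholds is exact, but the number of pieces is not. Our upper bound on it is doubly exponential in $\mathfrak s\log\mathfrak s$, and our lower bound is exponential in $\mathfrak s$.

### 4.1 The Strategy behind Theorem 4

The first step makes the chain number finite. Orient each entry of the matrix according to its sign, and run a breadth-first search. Distant layers then interact as thresholds do. Adjacent layers split into a few blocks with strictly smaller matchings, so we can recurse. This leaves pieces with at most $K_{\mathfrak s}$ chains.

The second step removes the surplus chains. A class with $k$ chains is a point set in a product of $k$ lines. To find a star of size $2k$, it suffices to find a finite subset whose bounding box has each of its $2k$ faces touched by a different point, with one more point inside.

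Such a configuration is a list of strict inequalities. The key observation is that two partial configurations can be overlaid, keeping the more extreme point for each face, without losing any inequality they share. We can therefore acquire the inequalities one at a time. Wherever this fails, one coordinate is a monotone function of another, and two chains merge.

## 5. Connections to the Prior Literature

Combining Theorem 4 with the equivalences of Hanneke and Yang (2015, Section 7), under their measurability convention, gives the following values on every piece with $k=\kappa(V)\ge1$.

| complexity measure | worst-case value on the piece |
|---|---|
| disagreement coefficient at scale $\varepsilon$ | $2k\wedge 1/\varepsilon$ |
| reciprocal splitting index, rounded down | $2k\wedge\lfloor1/\varepsilon\rfloor$ |
| extended teaching dimension on $m$ points | $2k\wedge m$ |
| version space compression size on $m$ points | $2k\wedge m$ |
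| isometric $\ell_1$-dimension | $k$ |

On these pieces, the first four measures all count the two endpoints of each of $k$ binary searches.

### 5.1 The Doubling Dimension

Hanneke and Yang proved that the doubling dimension is bounded uniformly in $P$ if and only if $\mathfrak s<\infty$. Much more is then true.

**Theorem 8.** *The star number is finite if and only if there is a $D$ such that, for every $P$, some $F:\mathbb C\to\mathbb R^D$ satisfies*
$$\tfrac13d_P(h,g)\le\|F(h)-F(g)\|_\infty\le d_P(h,g)\qquad\text{for all }h,g\in\mathbb C.$$
*Moreover, if $1\le\mathfrak s<\infty$, every $d_P$-ball of radius $r$ in $\mathbb C$ has an $\varepsilon$-cover of size at most $N_{\mathfrak s}(1+4r/\varepsilon)^{\lfloor\mathfrak s/2\rfloor}$.*

The exponent is attained by a product of $k$ thresholds, which under the uniform distribution is a cube in $\ell_1^k$.

The uniformity in $P$ matters. Every finite subset of $L_1$ is, up to scaling, a class under some distribution. There are uniformly doubling finite subsets of $L_1$ that do not embed with bounded distortion in any fixed dimension (Lee, Mendel and Naor, 2005).

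### 5.2 The Sign-Rank

The sign-rank of a finite matrix is the least rank of a real matrix with nonzero entries of the same signs. For an infinite class, take the supremum over finite submatrices. Boundedness in terms of $\mathfrak s$ can already be deduced from Atminas's theorem. Our contribution is the rate.

**Theorem 9.** *For $s\ge1$, the largest sign-rank of a class with star number $s$ lies between $2^{s/2}$ and $2(s+1)^{8(s+1)}$.*

### 5.3 Chain Decompositions of Bipartite Graphs

If the columns of a matrix split into $m$ nested groups, then $\mu_+,\mu_-\le m$. The next result is an exact converse, up to a bounded subdivision of the rows.

**Theorem 10.** *Let $M$ be a matrix with $1\le\mu_+,\mu_-\le q$, where $q\ge2$, and put $K=q^{4q}$. Its rows can be partitioned into at most $q^K(K!)^2$ sets, on each of which the columns split into at most $\min\{\mu_+,\mu_-\}$ nested groups.*

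## 6. Conclusions

Up to finite unions, binary search is the only source of distribution-free exponential savings in active learning, and the star number counts each search twice. The main open problem is whether the number of pieces in Theorem 4 can be made singly exponential. If so, polynomially many bits of advice would reduce any class to $\lfloor\mathfrak s/2\rfloor$ binary searches.

## Appendix A. Preliminary Lemmas

### A.1 Layering

Fix an integer $q\ge2$ and put $K=q^{4q}$. Write $\mu=\mu_++\mu_-$.

Regard a finite matrix as a directed graph on its rows and columns, with $a\to b$ if $M(a,b)=+1$ and $b\to a$ otherwise. The matrix is nested exactly when this graph has no directed 4-cycle.

Call a finite matrix *0-reducible* if it is nested. Call it *$(t+1)$-reducible* if its rows and columns have partitions $A_1,\dots,A_q$ and $B_1,\dots,B_q$, with empty parts allowed, such that every $A_i\times B_j$ is $t$-reducible. A $t$-reducible matrix is also $(t+1)$-reducible.

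A matrix is a *staircase sum* of blocks if its vertices are partitioned into an ordered list of blocks, and every arc between different blocks points from the later block to the earlier one.

A staircase sum of $t$-reducible blocks is $t$-reducible. For $t=0$, any directed cycle stays in one block. For larger $t$, unite the parts having the same index in the different blocks, and apply induction.

**Lemma 11.** *A finite matrix with $\mu_+,\mu_-\le q$ is $2\mu$-reducible, and hence $4q$-reducible.*

**Proof.** We use two observations.

(O1) Let $S$ be a set of vertices on one side. Let $D$ be an inclusion-minimal set containing an in-neighbor of each vertex of $S$. By minimality, each member of $D$ is the only such in-neighbor of some vertex of $S$. These pairs form a matching, so $|D|\le q$. The same holds for out-neighbors.

(O2) Suppose $u\to v$, that $v$ points to every vertex of $S$, and that every vertex of $S'$ points to $u$. Let $y$ be the entry between $u$ and $v$. All entries between $v$ and $S$, and between $S'$ and $u$, equal $-y$. So the pair $u,v$ extends every $y$-matching of the submatrix on $S\cup S'$. That submatrix therefore has a strictly smaller value of $\mu$.

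We induct on $\mu$. We may assume the matrix is not nested, so $\mu\ge4$.

*Constructing the layers.* We place rows in even layers and columns in odd layers. Let $R$ be the set of vertices not yet placed. While $R$ contains a row, do the following.

1. Choose a row $v\in R$ whose out-neighborhood in $R$ is inclusion-minimal among the rows of $R$.
2. Choose an even index $p$ exceeding all used indices by at least two.
3. Let $L_{p+i}$ be the set of vertices at directed distance $i$ from $v$ within $R$. Remove these vertices from $R$.

Put any remaining columns in one odd layer, again at least two beyond the used indices. All other layers are empty.

No arc goes from $L_i$ to $L_j$ when $j\ge i+2$. Also, consecutive nonempty layers come from the same search.

*Splitting adjacent layers.* We claim that each block $L_i\cup L_{i+1}$ is $(2\mu-1)$-reducible. This is clear if either layer is empty. Otherwise, by induction, it suffices to split one of the two layers into at most $q$ parts so that each resulting submatrix has smaller $\mu$. Let $p$ be the starting index of the search containing these layers.

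If $i=p$, the block is constant, and its value of $\mu$ is 1.

If $i=p+1$, let $v$ be the root. Each $v'\in L_{p+2}$ has an in-neighbor in $L_{p+1}$, so its out-neighborhood in $R$ differs from that of $v$. By the choice of $v$, there is a column $u$ with $v'\to u\to v$. By (O1), at most $q$ such columns serve all of $L_{p+2}$. Partition $L_{p+2}$ accordingly, and apply (O2) with $S=L_{p+1}$.

If $i\ge p+2$, then by (O1) at most $q$ vertices $v\in L_{i-1}$ supply in-neighbors to all of $L_i$. Partition $L_i$ accordingly. Each such $v$ has an in-neighbor $u\in L_{i-2}$. No arc goes from $u$ to $L_{i+1}$, so every vertex of $L_{i+1}$ points to $u$. Apply (O2) with $S'=L_{i+1}$. This proves the claim.

*Assembling the blocks.* Partition the rows and the columns by layer index modulo 4. Each of the four resulting submatrices is a staircase sum of the blocks $L_i\cup L_{i+1}$, with $i$ in one residue class. Each is therefore $(2\mu-1)$-reducible, and the whole matrix is $2\mu$-reducible. ∎

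**Lemma 12.** *Let $M$ be any matrix with $\mu_+,\mu_-\le q$. Its rows can be partitioned into at most $q^K$ sets, on each of which the columns split into at most $K$ nested groups.*

**Proof.** We first show that a finite $t$-reducible matrix has such a partition with $q^t$ groups and at most $n_t$ row sets, where $n_0=1$ and $n_{t+1}=qn_t^q$. Within each $A_i$, take the common refinement of the row partitions for $A_i\times B_1,\dots,A_i\times B_q$. On each resulting row set, use all the column groups of these $q$ submatrices.

Since $\log_qn_t=1+q+\dots+q^{t-1}\le q^t$, Lemma 11 proves the finite case.

In general, we seek maps $\rho:A\to[q^K]$ and $\gamma:[q^K]\times B\to[K]$ such that every submatrix $\rho^{-1}(i)\times\{b:\gamma(i,b)=j\}$ is nested. These pairs of maps form a compact product of finite sets. Each $2\times2$ submatrix imposes a closed condition, and the finite case satisfies any finitely many of the conditions. Compactness finishes the proof. ∎

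### A.2 Merging Chains

**Lemma 13.** *Let $M:A\times B\to\{-1,+1\}$ be any matrix whose columns are partitioned into $r\ge2$ groups $B_1,\dots,B_r$, with each $A\times B_i$ nested. At least one of the following holds.*

*(a) There are rows $a_0,\dots,a_r$ and columns $b_i\in B_i$ such that $M(a_j,b_i)=+1$ exactly when $j=i$.*

*(b) $A$ can be partitioned into at most $r^2$ sets $U$, each having $U\times(B_i\cup B_j)$ nested for some $i\ne j$.*

**Proof.** Let $f_i(a)=\{b\in B_i:M(a,b)=+1\}$ for $1\le i\le r$, and let $f_0(a)=\emptyset$. The values of each $f_i$ are totally ordered by inclusion.

List the pairs $(i,j)$ with $1\le i\le r$, $0\le j\le r$ and $j\ne i$ as $e_1,\dots,e_{r^2}$. A *$t$-frame* in a set $W\subseteq A$ is a tuple $(a_0,\dots,a_r)\in W^{r+1}$ such that
$$f_i(a_i)\supseteq f_i(a_j)\quad\text{for every listed pair }(i,j),$$
with strict inclusion for $e_1,\dots,e_t$. Entries of a frame may repeat.

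An $r^2$-frame gives (a). Indeed, the sets $f_i(a_j)$ with $j\ne i$ form a finite chain of proper subsets of $f_i(a_i)$, so some $b_i\in f_i(a_i)$ lies in none of them.

It therefore suffices to prove the following by induction on $t$: *a set $W$ containing no $t$-frame can be partitioned into at most $t$ sets of the kind in (b).* Every constant tuple is a 0-frame, so for $t=0$ the set $W$ is empty.

Let $t\ge1$ and $e_t=(i,j)$. Let $U$ be the set of rows occurring as the entry $a_j$ of some $(t-1)$-frame in $W$. Then $W\setminus U$ contains no $(t-1)$-frame, so the inductive hypothesis applies to it. We claim that, for $u,u'\in U$,
$$f_i(u)\supsetneq f_i(u')\ \Longrightarrow\ f_j(u)\supsetneq f_j(u'). \tag{2}$$

Suppose instead that $f_i(u)\supsetneq f_i(u')$ and $f_j(u)\subseteq f_j(u')$. Choose $(t-1)$-frames $a$ and $a'$ in $W$ with $a_j=u$ and $a'_j=u'$. Overlay them by setting, for $0\le l\le r$,
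$$a''_l=\begin{cases}a_l&\text{if }f_l(a_l)\supsetneq f_l(a'_l),\\ a'_l&\text{otherwise.}\end{cases}$$

The set $f_l(a''_l)$ contains both $f_l(a_l)$ and $f_l(a'_l)$. Each $a''_m$ is either $a_m$ or $a'_m$. Hence $f_l(a''_l)\supseteq f_l(a''_m)$ for every listed pair $(l,m)$, and the inclusion is strict whenever it is strict in both frames. So $a''$ is a $(t-1)$-frame.

Furthermore, $a''_j=u'$, and
$$f_i(a''_i)\supseteq f_i(a_i)\supseteq f_i(u)\supsetneq f_i(u')=f_i(a''_j).$$
Thus $a''$ is a $t$-frame in $W$, a contradiction. This proves (2).

If $j\ge1$, then by (2) no two rows of $U$ are ordered oppositely by $f_i$ and $f_j$. So $U\times(B_i\cup B_j)$ is nested. If $j=0$, then (2) says that $f_i$ is constant on $U$. The columns of $B_i$ are then constant on $U$, and they can be joined to any other group. ∎

## Appendix B. Proofs for Results in Sections 3 and 4

**Proof of Proposition 3.** Take a star of size $t$, let $P$ be uniform on its points, and let $T$ be an isometry into $\ell_1^k$. The vectors $v_i=T(h_i)-T(h_0)$ are nonzero, and $\|v_i-v_j\|_1=\|v_i\|_1+\|v_j\|_1$ for $i\ne j$. So in each coordinate, at most one of them is positive and at most one is negative. Hence $t\le2k$.

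For the second inequality, take a representation as in Definition 2. The sets $\mathcal X_j$ need not be measurable, so extend $P$ to a finitely additive probability $\tilde P$ on all subsets of $\mathcal X$, using the Hahn–Banach theorem. Put $T_j(h)=\tilde P(S_j(h))$. By nestedness,
$$d_P(h,g)=\sum_j\tilde P\big(S_j(h)\triangle S_j(g)\big)=\sum_j|T_j(h)-T_j(g)|.\qquad∎$$

**Proof of Theorem 4.** Call $V$ *tight* if $\mathfrak s(V)=2\kappa(V)$. We show by induction that a class with $\kappa(V)\le k$ can be partitioned into at most $4^k(k!)^2$ tight classes.

If $k=0$, the class is a singleton and is tight. Otherwise, we may assume that $\kappa(V)=k$ and that $V$ is not tight. Then $\mathfrak s(V)<2k$, by Proposition 3.

Take a representation as in Definition 2. Form the matrix with rows $V$, columns $(x,\sigma)$ for $x\in\bigcup_j\mathcal X_j$ and $\sigma=\pm1$, and entries $\sigma\xi(x)h(x)$. Its columns form $2k$ nested groups $\mathcal X_j\times\{\sigma\}$. Apply Lemma 13.

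Alternative (a) would give $h_0,\dots,h_{2k}\in V$ and points $x_1,\dots,x_{2k}$ such that, at $x_i$, only $h_i$ differs from $h_0$. This is a star of size $2k$, which is impossible.

So (b) holds, with at most $4k^2$ parts. On a given part $U$, two groups are jointly nested. There are two cases.

- The groups are $\mathcal X_j\times\{\sigma\}$ and $\mathcal X_{j'}\times\{\sigma'\}$ with $j\ne j'$. Multiply $\xi$ by $\sigma$ on $\mathcal X_j$ and by $\sigma'$ on $\mathcal X_{j'}$, and unite the two sets.
- The groups are $\mathcal X_j\times\{+1\}$ and $\mathcal X_j\times\{-1\}$. A nonconstant column and its negation are never nested. So $\mathcal X_j$ is disjoint from $\mathrm{DIS}(U)$ and can be dropped.

In both cases $\kappa(U)\le k-1$, which completes the induction.

Now put $q=\mathfrak s+1$ and $K=K_{\mathfrak s}$. By (1) and Lemma 12, $\mathbb C$ splits into at most $q^K$ classes of chain number at most $K$. It therefore splits into at most $q^K4^K(K!)^2\le N_{\mathfrak s}$ tight classes. Proposition 3 supplies the equality with $\lambda$, and $\mathfrak s(V)\le\mathfrak s$ gives the final assertion. ∎

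**Proof of Corollary 5.** Proposition 3 gives $\bar{\mathfrak s}\le2\bar\lambda\le2\bar\kappa$. If $\bar{\mathfrak s}<\infty$, apply Theorem 4 to each non-singleton member of a cover attaining it. This gives $2\bar\kappa\le\bar{\mathfrak s}$.

Clearly $\bar{\mathfrak s}\le\mathfrak s$. Conversely, let $\mathbb C=\bigcup_iV_i$. If $t$ leaves of a star lie in $V_i$, then using one of them as a center gives $\mathfrak s(V_i)\ge t-1$. Hence $\mathfrak s\le\sum_i(\mathfrak s(V_i)+1)$, which is finite for a suitable cover when $\bar{\mathfrak s}<\infty$. ∎

**Proof of Theorem 6.** Fix $h_0\in\mathbb C$ and split $\mathcal X$ according to its value. On the region where $h_0=-y$, every $y$-matching is a star centered at $h_0$. So on that region $\mu_y\le\mathfrak s$, and $\mu_{-y}\le\mathfrak s+1$ by (1).

If the matrix on this region is constant, nothing more is needed. Otherwise, apply Theorem 10 (proved below from Lemmas 12 and 13) to its transpose, with $q=\mathfrak s+1$. The total number of regions is at most $2q^K(K!)^2\le N_{\mathfrak s}$, where $K=K_{\mathfrak s}$. ∎

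## Appendix C. Proofs for Results in Section 5

**Proof of Theorem 8.** The case $\mathfrak s=0$ is trivial, so suppose $1\le\mathfrak s<\infty$. Fix the partition of Theorem 4, which does not depend on $P$. We glue embeddings of the pieces by the standard device for finite unions (compare Lang and Plaut, 2001).

For each piece $V$, take an isometry $T:V\to\ell_1^k$ with $k\le\lfloor\mathfrak s/2\rfloor$. The functions $\varphi_\sigma=\langle\sigma,T(\cdot)\rangle$, for $\sigma\in\{\pm1\}^k$, are 1-Lipschitz on $V$. Extend each to a 1-Lipschitz function on $\mathbb C$ by
$$\varphi_\sigma(g)=\inf_{h\in V}\big(\varphi_\sigma(h)+d_P(h,g)\big).$$
Let the coordinates of $F$ be these extensions and the functions $d_P(\cdot,V)$, over all pieces. Then $F$ is 1-Lipschitz and has at most $N_{\mathfrak s}(2^{\lfloor\mathfrak s/2\rfloor}+1)$ coordinates.

Let $h\in V$ and $g\in\mathbb C$, and write $\Delta=d_P(h,g)$. If $d_P(g,V)\ge\Delta/3$, the distance coordinate gives the lower bound. Otherwise, choose $g'\in V$ with $d_P(g,g')\le\Delta/3$. For some $\sigma$,
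$$|\varphi_\sigma(h)-\varphi_\sigma(g')|=d_P(h,g')\ge2\Delta/3,$$
and so $|\varphi_\sigma(h)-\varphi_\sigma(g)|\ge\Delta/3$.

Conversely, take a star of size $t$ with the uniform distribution on its points. Its leaves have pairwise distance $2/t$. Their images lie in a cube of side $2/t$ and are $2/(3t)$-separated. Dividing that cube into $4^D$ equal subcubes gives $t\le4^D$.

For the covering bound, a ball of radius $r$ meets each piece in a set of diameter at most $2r$, isometric to a subset of $\ell_1^k$. By comparing volumes, a maximal $\varepsilon$-separated subset of it has at most $(1+4r/\varepsilon)^k$ elements. Such a subset is an $\varepsilon$-cover. ∎

**Proof of Theorem 9.** Put $q=s+1$. By (1) and Lemma 11, any finite submatrix is partitioned into at most $q^{8q}$ nested rectangles. On each rectangle, the entries are the signs of nonzero differences $u(a)-v(b)$. Extended by zero, this real matrix has rank at most 2. Summing over the rectangles gives the upper bound.

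For the lower bound, take the parities $h_z(x)=(-1)^{z\cdot x}$ on $\mathbb F_2^s$. A star satisfies $(z_i-z_0)\cdot x_j=\mathbb 1[i=j]$, so its points are linearly independent. The standard basis is a star, so the star number is $s$. The matrix is a Hadamard matrix of order $2^s$. Forster (2002) proved that a Hadamard matrix of order $n$ has sign-rank at least $\sqrt n$. ∎

**Proof of Theorem 10.** After negating $M$ if necessary, assume $\mu_+\le\mu_-$. Start with the partition of Lemma 12. Suppose a row set currently uses $r>\mu_+$ nested groups. Alternative (a) of Lemma 13 would give a $(+1)$-matching of size $r$, so (b) holds. The row set thus splits into at most $r^2$ parts, each using at most $r-1$ groups. Repeating this multiplies the number of row sets by at most $(K!)^2$. ∎

## Appendix D. Examples Showing Sharpness

This appendix proves Theorem 7. We use the fact that any finite cover of a Euclidean space has a member that is dense in some ball.

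### D.1 The Number of Thresholds

Fix pairwise nonparallel unit vectors $v_1,\dots,v_k\in\mathbb R^2$. Let $\mathcal X=[k]\times\mathbb R$. For $z\in\mathbb R^2$, let $h_z(j,t)=+1$ exactly when $\langle v_j,z\rangle\ge t$. Then $\kappa\le k$, so $\mathfrak s\le2k$.

No three points are shattered. Their three linear functionals satisfy a nontrivial linear relation, so the sign pattern of its coefficients and the opposite pattern cannot both occur.

In any finite cover of the class, some member has parameters dense in a disc, say with center $c$ and radius $2\rho$. Choose parameters from it close to $c$ and to the $2k$ points $c\pm\rho v_j$. Each of the latter is strictly extreme in its own direction $\pm v_j$, so a point of $\mathcal X$ separates it from all the others. This is a star of size $2k$. Hence $\bar{\mathfrak s}=\mathfrak s=2k$ and $\bar\kappa=k$, proving (a).

### D.2 The Number of Features

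Take decision stumps of both orientations on $\mathbb R^k$. In any finite partition of $\mathbb R^k$, some region contains points close to the $2k$ face centers of a small cube. A stump labels any one of these points $+1$ and the others $-1$. So this region requires $2k$ nested classes, and Theorem 6 gives $\mathfrak s\ge2k$.

Suppose there were a star of size $m>2k\geq 4$. Three of its leaves would use the same coordinate. Order the $m$ points by that coordinate. The prefixes and suffixes of this order form a cycle of length $2m$, on which Hamming distance equals distance along the cycle. The three leaves are pairwise at distance 2, which is impossible on a cycle longer than 6. Hence $\mathfrak s=2k$, proving (b).

### D.3 The Number of Pieces

Let $M_0=(-1)$. Let $M_n$ be the $3\times3$ block matrix, indexed by $\mathbb Z_3$, with $M_{n-1}$ on the diagonal, all entries $+1$ in the blocks $(c,c+1)$, and all entries $-1$ in the blocks $(c+1,c)$. The class consists of the $3^n$ rows of $M_n$, which are distinct.

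*Star number.* A $y$-matching has at most one matched entry in each of the three constant blocks of value $y$. It cannot have matched entries in two different diagonal blocks, since the two cross entries would have opposite signs. Thus $\mu_y\le3n+1$, and (1) gives $\mathfrak s\le6n+2$.

*VC dimension.* We claim that any $m\ge1$ columns carry at most $5(m-1)$ nonconstant row patterns. This is clear for $n=0$. If the columns lie in one block, induct on $n$.

Otherwise, the rows of a block containing $m_c\ge1$ of the columns contribute at most $5(m_c-1)+2$ patterns. The rows of a block containing none contribute one pattern. The total is at most $5(m-2)+5$ if two blocks are occupied, and at most $5(m-3)+6$ if all three are. This proves the claim.

Including the constant patterns, there are at most $5m-3$. Since $22<2^5$, the VC dimension is at most 4.

*Nested submatrices.* Consider sequences that alternate between rows and columns, with every arc between their terms pointing forward. Let $\ell_n$ be the greatest length of such a sequence in $M_n$, so that $\ell_0=2$.

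At each step, the block index stays fixed or increases by one. Lift the indices to nondecreasing integer levels. A row and a column cannot have levels differing by $2$ modulo 3, since their arc would point backward.

If every level has one term, then comparing the first and sixth terms shows that the length is at most 5. Otherwise, some level contains both a row and a column, and only its two neighboring levels can also be occupied. If both are, each has a single term. Hence
$$\ell_n\le\max\{5,\ 2\ell_{n-1},\ \ell_{n-1}+2\},$$
and so $\ell_n\le3\cdot2^n$.

A nested submatrix with $w$ distinct columns yields such a sequence of length $2w-1$: order the columns by inclusion, and insert a distinguishing row between consecutive ones. So $w\le2^{n+1}$.

*Counting.* Suppose $\kappa(V)\le k$ with $k\ge1$. Splitting each $\mathcal X_j$ by the value of $\xi$ covers $\mathrm{DIS}(V)$ by $2k$ nested groups. The members of $V$ are therefore distinguished by at most $k2^{n+2}$ columns, and the pattern bound gives $|V|\le20k\cdot2^n$. Covering all $3^n$ classifiers thus takes at least $(3/2)^n/(20k)$ such classes, proving (c). ∎
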